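# Quantization Can Enhance Feature Discrimination Under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization saves storage and computation, and Lu, Chen and Li (2025) showed that it can also raise the Fisher discrimination of two Gaussian classes. Since real features are rarely Gaussian, we ask how many quantization levels guarantee this effect for every noise distribution of a given variance. For standardized classes with means $\pm\mu$, we prove that two levels never suffice, whereas ternary quantization suffices exactly when $\mu>\mu_*\approx0.7882$. More generally, a bounded number of levels suffices if and only if $1/\mu^2$ is not an integer. The least sufficient number diverges logarithmically at each exceptional value. Away from these values it amounts to about $1/(2\mu^2)$ bits as $\mu\to0$, and we determine its asymptotics including the leading constant.

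## 1 Introduction

Features are usually quantized to reduce cost, and some loss of class separation is expected in return. Lu et al. (2025) showed that this expectation can be wrong when separation is measured by the ratio of inter-class to intra-class scatter. For standardized classes $N(\pm\mu,1-\mu^2)$, they derived conditions under which binary and ternary quantization increase this ratio. Numerically, the conditions can be met when $\mu>0.76$ and $\mu>0.66$, respectively.

Their experiments reach further than their theory. Quantization helped on image, speech and text features that are not Gaussian, and ternary quantization helped more reliably than binary quantization. This raises a question. Is there a number of levels, depending only on $\mu$, that beats full precision whatever the noise distribution may be?

We answer this question for two classes that are translates of an arbitrary distribution with finite variance. Binary quantization can fail at every separation. Ternary quantization always succeeds above a sharp separation, which lies below the value $\mu=0.8$ used as the running example of Lu et al. For weaker features, the required number of levels is not monotone in $\mu$. It is infinite at $\mu=1/\sqrt2,1/\sqrt3,1/\sqrt4,\dots$ and finite everywhere else. The upper bounds come from a single random quantizer, built from $\mu$ alone, that estimates the label better than the best linear rule at every value of the noise.

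The closest work outside the Gaussian model concerns linear estimation. Akyol et al. (2012) proved that the optimal estimator in additive noise is linear exactly when the characteristic functions of signal and noise are matching powers of each other. This can always be arranged at integer variance ratios, so the obstruction at integer $1/\mu^2$ is theirs. Their criterion gives no bound on the number of levels, and Akyol et al. (2013) leave the worst noise in the non-matching case open. Shamai and Verdú (1992) found the worst noise for the error probability and capacity of binary-input channels, and our decomposition into lattices parallels theirs. Bhatt et al. (2021) and Pensia et al. (2022) bound how much information or divergence a quantizer can retain. Those quantities cannot increase under quantization, but the multiscale noise in Appendix A.5 is in the spirit of their lower-bound examples. We also use the relation between signal-to-noise ratio and squared error (Rugini and Banelli, 2016), companding and dithering (Panter and Dite, 1951; Gray and Neuhoff, 1998), and a non-integer form of the binomial Stein equation (Ehm, 1991).

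## 2 Problem Formulation

We keep the quantizers and the discrimination of Lu et al. (2025), and remove the Gaussian assumption.

### 2.1 Quantization functions

The binary and ternary quantizers are
$$f_b(x;\tau)=\mathbf 1\{x>\tau\}\quad(\tau\in\mathbb R),\qquad f_t(x;\tau)=\mathbf 1\{x>\tau\}-\mathbf 1\{x<-\tau\}\quad(\tau\ge0).$$
A *$k$-level quantizer* is a nondecreasing function $q:\mathbb R\to\mathbb R$ with at most $k$ values.

### 2.2 Data distributions

Consider one feature and two equally likely classes whose distributions differ by a nonzero shift and have finite positive variance. Standardizing their mixture gives the following form.

**Property 1 (Standardized data).** The two classes are distributed as $X=\mu+\xi$ and $Y=-\mu+\xi$, where $E\xi=0$, $E\xi^2=\sigma^2$, $\mu^2+\sigma^2=1$ and $\mu\in(0,1)$.

Nothing else is assumed about the noise $\xi$. It may be skewed, multimodal or discrete. We write
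$$n=1/\mu^2,\qquad s=\sigma^2/\mu^2=n-1.$$
Here $n>1$ is a real number. The distance from $x$ to the nearest integer is denoted by $\|x\|$.

### 2.3 Feature discrimination

**Definition 2 (Discrimination).** Let $X_1,X_2,Y_1,Y_2$ be independent samples from the two classes. For a function $q$, put
$$D_q=\frac{E[(q(X_1)-q(Y_1))^2]}{E[(q(X_1)-q(X_2))^2]+E[(q(Y_1)-q(Y_2))^2]},$$
with $D_q=1/2$ if $q$ is constant on the data. We write $D$, $D_b$ and $D_t$ when $q$ is the identity, $f_b$ and $f_t$.

For every noise, $D=1/\sigma^2-1/2$.

### 2.4 Goal

Our aim is to determine the following quantity.

**Definition 3 (Sufficient number of levels).** $K(\mu)$ is the least $k$ such that, for every noise in Property 1, some $k$-level quantizer satisfies $D_q>D$. If there is no such $k$, then $K(\mu)=\infty$.

## 3 Discrimination Analysis

### 3.1 Theoretical results

The first two results involve the functions
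$$\Psi_b(r)=2(1-r)+r\ln r,\qquad \Psi_t(r)=2(1-r)+\tfrac12r\ln r,$$
which decrease strictly from $2$ to $0$ on $(0,1]$. All proofs are in Appendix A.

**Theorem 4 (Binary quantization).** For every $\mu\in(0,1)$, there is a symmetric noise such that $D_b<D$ for all $\tau$. For $\mu\ge3/4$, the exact worst case is
$$\min_\xi\,\sup_\tau D_b=\frac1{1-\Psi_b^{-1}(s)}-\frac12.\tag{1}$$

**Theorem 5 (Ternary quantization).** Let $r_*\approx0.6213$ be the unique root in $(0,1)$ of $\Psi_t(r)=1/r-1$, and let $\mu_*=\sqrt{r_*}\approx0.7882$. Every noise admits a threshold $\tau$ with $D_t>D$ if and only if $\mu>\mu_*$. For $\mu\ge3/4$, the exact worst case is
$$\min_\xi\,\sup_\tau D_t=\frac1{1-\Psi_t^{-1}(s)}-\frac12.\tag{2}$$

Thus $K(\mu)=3$ for $\mu>\mu_*$. The next two results cover weaker features.

**Theorem 6 (Multilevel quantization).** $K(\mu)$ is finite if and only if $n=1/\mu^2$ is not an integer. There are absolute constants $c,C>0$ such that, for every non-integer $n>1$,
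$$c\sqrt n\,2^{n/2}\le K(\mu)\le Cn^2\,2^{n/2}\ln\frac1{\|n\|}.\tag{3}$$
For each fixed integer $j\ge2$,
$$K(\mu)=\Theta\Big(\ln\frac1{|n-j|}\Big)\qquad\text{as }n\to j,\ n\ne j.\tag{4}$$

**Theorem 7 (Weak features).** Let $n\to\infty$ with its fractional part $\nu$ in a compact subset of $(0,1)$. Then
$$K(\mu)=(1+o(1))\,\frac{3^{1/4}\,\Gamma(1/4)^2}{\sqrt8}\cdot\frac{\sqrt{\Gamma(\nu/2)}}{2-\nu}\cdot\frac{n^{1-\nu/4}\,2^{n/2}}{\ln n}.\tag{5}$$

**Remarks.**

1) The lower bounds on $K(\mu)$ in Theorems 6 and 7 hold even if non-monotone $k$-valued maps are allowed. For large $n$, the lower bound in (3) is forced by a symmetric log-concave noise, so it does not depend on irregular data.

2) The ternary guarantee for $\mu>\mu_*$ also holds for classes of different shapes and variances, provided each is symmetric about its own mean. In that case $\sigma^2$ is the average variance, and the proof is unchanged.

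3) Some assumption on the classes is necessary. Take a feature $W$ with a continuous symmetric law on $[-n,n]$ and $EW^2=n$, and a label $S=\pm1$ with $E[S\mid W]=W/n$. The two classes have equal variances, and every quantizer lowers their discrimination.

4) Enhanced discrimination means a smaller error of the least-squares linear readout of the label (Lemma 8). It does not mean a smaller Bayes error, which no quantizer can deliver.

### 3.2 Numerical illustration

The table evaluates (1) and (2).

| $\mu$ | Original $D$ | Best $D_b$, worst noise | Best $D_t$, worst noise |
|---|---|---|---|
| 0.75 | 1.79 | 1.25 | 1.61 |
| 0.80 | 2.28 | 1.75 | 2.35 |
| 0.90 | 4.76 | 4.25 | 6.07 |
| 0.99 | 49.75 | 49.25 | 73.54 |

Since $\Psi_b'(1)=-1$ and $\Psi_t'(1)=-3/2$, the guaranteed ratio to $D$ tends to $1$ for binary quantization and to $3/2$ for ternary quantization as $\mu\to1$.

## 4 Conclusion

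For well-separated classes, the benefit of ternary quantization needs no Gaussian assumption, whereas the benefit of binary quantization always depends on the noise. For weak features, a guarantee over all noises costs about $1/(2\mu^2)$ bits, and it disappears exactly when $1/\mu^2$ is an integer. The exact values of $K(\mu)$ at moderate separations, and the corresponding question for correlated features, remain open.

## Appendix A. Proofs for Section 3

### A.1 Preliminaries

Divide the data by $\mu$. A sample then has the form $W=S+Z$, where $S$ is a fair sign and $Z$ is independent of $S$, with $EZ=0$ and $EZ^2=s$. Let $r_q$ be the squared correlation of $S$ and $q(W)$, taken to be $0$ if $q(W)$ is constant.

**Lemma 8.** We have
$$D_q=\frac1{1-r_q}-\frac12,\qquad 1-r_q=\min_{x,y\in\mathbb R}E(S-x-yq(W))^2.$$
Hence $D_q>D$ if and only if $r_q>1/n$. For a fixed quantizer $q$, $r_q$ is convex in the law of $Z$.

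*Proof.* Let $2d$ be the difference of the class means of $q(W)$, and let $v$ be the average of its class variances. Then $D_q=(2v+4d^2)/(4v)$ and $r_q=d^2/(d^2+v)$, which gives the first identity. The second is the least-squares formula. It expresses $1-r_q$ as a minimum of linear functionals of the law of $Z$. Finally, the identity map has squared correlation $1/n$. ∎

Convexity allows *padding*. Suppose a noise of variance less than $s$ has $r_q\le r$ for a family of quantizers. Mix it, with small weight $\eta$, with a symmetric two-point law chosen to make the variance $s$. The mixture has $r_q\le r+\eta$ for the whole family.

**Lemma 9.** Let $Z_j$ be a sum of $j-1$ independent fair signs.

(a) Under the noise $Z_j$, every $q$ has $r_q\le1/j$.

(b) For each $n\ge3$, there is a symmetric noise of variance $n-1$ under which every $q$ with at most three values has $r_q<1/n$.

*Proof.* Put $T_j=S+Z_j$. By exchangeability, $E[S\mid T_j]=T_j/j$. Therefore
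$$r_q=\frac1j-\frac1{j^2}\min_{x,y}E(T_j-x-yq(T_j))^2,$$
which proves (a).

Let $e_j$ be the least mean squared distance from $T_j$ to a three-point set. We claim that $e_j>j/49$ for $j\ge3$. Adding an independent variable cannot decrease this error, as one sees by conditioning on that variable. Merging two of the four atoms of $T_3$ costs at least $3/8$. Thus $e_j\ge3/8$, which proves the claim for $j\le18$.

For larger $j$, add an independent uniform variable on $[-1,1]$ to $T_j$. This increases the error by at most $1/3$. The atoms of $T_j$ have mass at most $\sqrt{2/(\pi j)}$, so the sum has density at most $\rho=(2\pi j)^{-1/2}$. It lies within distance $x$ of a three-point set with probability at most $6\rho x$, so its error is at least $(6\rho)^{-2}/3=\pi j/54$. Hence $e_j\ge\pi j/54-1/3>j/49$ for $j\ge19$.

Now let $j=\lfloor n\rfloor$, and mix $Z_j$ and $Z_{j+1}$ with weights $j+1-n$ and $n-j$. By convexity,
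$$nr_q<\frac{48}{49}\cdot\frac{n(2j+1-n)}{j(j+1)}\le\frac{48}{49}\cdot\frac{(2j+1)^2}{4j(j+1)}\le1.\qquad∎$$

### A.2 Proof of Theorem 4

**A variance inequality.** For $q=f_b(\cdot;\tau)$, put
$$\alpha=P(Z\le\tau-1),\quad \beta=P(Z>\tau+1),\quad d=1-\alpha-\beta,\quad p=\alpha-\beta.$$
Then $d^2=r_q(1-p^2)$ and $d\le1-|p|$. The tail formula for the second moment gives
$$EZ^2\ge2\int_{-1}^1[(1-\tau)\alpha+(1+\tau)\beta]\,d\tau=4-2\int_{-1}^1(d+\tau p)\,d\tau,\tag{6}$$
with equality if $|Z|\le2$.

Suppose that $r_q\le r$ for all $\tau$, where $0<r<1$. Then
$$d+\tau p\le\min\{\sqrt{r(1-p^2)},\,1-|p|\}+\tau p.$$
The right side is concave in $p$. Put $p_0=(1-r)/(1+r)$. For $|\tau|<1$, its maximizer $p^*$ is $\tau/\sqrt{r+\tau^2}$ clipped to $[-p_0,p_0]$, and the corresponding value of $d$ is $d^*=\sqrt{r(1-p^{*2})}$. The maximum equals $\sqrt{r+\tau^2}$ for $|\tau|\le(1-r)/2$, and $1-p_0(1-|\tau|)$ otherwise. It is even in $\tau$, and its integral over $[0,1]$ is
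$$\Big(\frac{1-r^2}8-\frac r4\ln r\Big)+\Big(\frac{1+r}2-\frac{1-r^2}8\Big).$$
By (6), $EZ^2\ge\Psi_b(r)$.

**The extremal noise.** Let $r\ge1/3$. The function $\alpha^*=(1-d^*+p^*)/2$ is continuous and nondecreasing in $\tau$, because $p-\sqrt{r(1-p^2)}$ increases on $[-p_0,p_0]$. It runs from $0$ to $p_0\le1/2$. Hence there is a symmetric $Z$ on $[-2,2]$, with an atom of mass $1-2p_0$ at zero, such that $P(Z\le\tau-1)=\alpha^*(\tau)$ for $|\tau|<1$.

For this noise, $(d,p)=(d^*,p^*)$ when $|\tau|<1$. Thus $EZ^2=\Psi_b(r)$, and $r_q=r$ for these thresholds. When $|\tau|\ge1$, one of $\alpha,\beta$ vanishes and the other equals some $x\ge p_0$, so $r_q=(1-x)/(1+x)\le r$. Since $\mu\ge3/4$ implies $s\le7/9<\Psi_b(1/3)$, this proves (1).

**Failure at every separation.** The function $\Psi_b(r)-(1/r-1)$ is strictly concave on $(0,1]$, and it vanishes at $1$ together with its derivative. Hence $\Psi_b(\mu^2)<s$. If $\mu^2>1/3$, choose $r\in[1/3,\mu^2)$ with $\Psi_b(r)<s$ and pad the extremal noise. If $\mu^2\le1/3$, use Lemma 9(b). ∎

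### A.3 Proof of Theorem 5

**A variance inequality.** The variable $\zeta=SW-1=SZ$ is symmetric, even when $Z$ is not. For $q=f_t(\cdot;\tau)$, put
$$\alpha=P(\zeta<-1-\tau),\quad \beta=P(\zeta>\tau-1),\quad d=\beta-\alpha,\quad p=\alpha+\beta.$$
Then $E[Sq(W)]=d$ and $Eq(W)^2=p$. Thus $d^2\le r_qp$, with equality when $Z$ is symmetric. By the symmetry of $\zeta$,
$$E\zeta^2\ge4\int_0^1[(1-\tau)(1-\beta)+(1+\tau)\alpha]\,d\tau=2-4\int_0^1(d-\tau p)\,d\tau,\tag{7}$$
with equality if $|\zeta|\le2$.

Suppose that $r_q\le r$ for all $\tau$, where $0<r<1$. Then $d-\tau p\le\min\{p,\sqrt{rp}\}-\tau p$. For $0\le\tau<1$, the maximizer $p^*\in[0,1]$ is $r/(4\tau^2)$ clipped to $[r,1]$, with $d^*=\sqrt{rp^*}$. The maximum equals
$$\sqrt r-\tau\ \text{ on }\big[0,\tfrac{\sqrt r}2\big],\qquad \frac r{4\tau}\ \text{ on }\big[\tfrac{\sqrt r}2,\tfrac12\big],\qquad r(1-\tau)\ \text{ on }\big[\tfrac12,1\big].$$
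Its integral is $r/2-(r/8)\ln r$. By (7), $EZ^2\ge\Psi_t(r)$.

**The extremal noise.** Let $r\ge1/2$, and put $\alpha^*=(p^*-d^*)/2$ and $\beta^*=(p^*+d^*)/2$. Both are continuous and nonincreasing in $\tau$. Moreover,
$$\alpha^*(0)=1-\beta^*(0),\qquad \alpha^*(1-)=0,\qquad 1-\beta^*(1-)=1-r\le\tfrac12.$$
They therefore define a symmetric noise on $[-2,2]$ with $(\alpha,\beta)=(\alpha^*,\beta^*)$ for $\tau<1$ and an atom of mass $2r-1$ at zero. Its variance is $\Psi_t(r)$, and $r_q=r$ for $\tau<1$. For $\tau\ge1$, we have $0\le d\le p$, so $r_q\le d\le P(Z>0)=1-r\le r$. Since $7/9<\Psi_t(1/2)$, this proves (2).

**The critical separation.** The function $h(r)=\Psi_t(r)-(1/r-1)$ is strictly concave on $(0,1]$, with $h(1)=0$, $h'(1)<0$ and $h(1/2)<0$. It has exactly one root $r_*$ in $(0,1)$, this root exceeds $1/2$, and $h>0$ exactly on $(r_*,1)$.

If $\mu^2>r_*$, then $s<\Psi_t(\mu^2)$. The variance inequality forces $r_q>\mu^2$ for some $\tau$. In each remaining case, some noise has $r_q\le\mu^2$ for all $\tau$:

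- If $\mu^2=r_*$, use the extremal noise.
- If $1/2<\mu^2<r_*$, choose $r\in[1/2,\mu^2)$ with $\Psi_t(r)<s$ and pad the extremal noise.
- If $2\le n\le3$, mix $Z_2$ and $Z_3$ with weights $3-n$ and $n-2$. Under $Z_3$, the pair $(d,p)$ is $(\frac12,1)$, $(\frac14,\frac14)$ or $(0,0)$, so $r_q\le1/4$. The mixture has $r_q\le(3-n)/2+(n-2)/4=1-n/4\le1/n$.
- If $n\ge3$, use Lemma 9(b). ∎

### A.4 Two bounds on the number of levels

Put $B=(1+S)/2$, $N=(n-1+Z)/2$ and $U=B+N=(n+W)/2$. Then
$$nB-U=\frac n2\Big(S-\frac Wn\Big).\tag{8}$$
Using the gamma function, define $b(u)=\binom nu$ on $[0,n]$ and $\tilde b(t)=\binom{n-1}t$ on $(-1,n)$. Both are positive, log-concave and symmetric about the midpoints of their domains. For $0<u<n$,
$$\tilde b(u)=\frac{n-u}n\,b(u),\qquad \tilde b(u-1)=\frac un\,b(u).\tag{9}$$
We use the standard bounds $1\le b\le2^n$ and $|b'/b|=O(\ln 2n)$. Define
$$a^*(x)=(1-x)^2\,\tilde b(x-1)=\frac{x(1-x)^2b(x)}n\qquad(0<x\le1),$$
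extend $a^*$ with period one, and put $\epsilon^*(u)=a^*(u)+a^*(n-u)$.

Clipping $U$ to $[0,n]$ improves it as an estimate of $nB$, and $\epsilon^*(u)$ measures this gain on the lattice $u+\mathbb Z$. The first lemma spreads the gain along the lattice so that it pays for rounding.

**Lemma 10.** Let $a$ be continuous and $1$-periodic with $0\le a\le a^*$. Let $w$ be a positive continuous probability density on $[0,n]$, symmetric about $n/2$, with distribution function $F$. Put
$$\epsilon(u)=a(u)+a(n-u),\qquad \underline w(u)=\min\{w(v):v\in[0,n],\ |v-u|\le1\},$$
$$G(u)=\frac{n\,a(u)F(n-u)}{2u(n-u)b(u)},\qquad g(u)=G(n-u)-G(u).$$
Let $0<\kappa\le1$ and $\lambda(\kappa)=12\kappa^2+e^{2\kappa}(1+\kappa^2)^2$. Suppose that $G(0+)=0$, that $g$ and a function $\Delta:[0,n]\to(0,\infty)$ are $\kappa$-Lipschitz, and that on $(0,n)$
$$|g|\le\kappa\Delta,\qquad \frac{\lambda(\kappa)}{12}\,b\Delta^2<\frac n{n+1}\,\epsilon\,\underline w.\tag{10}$$
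Then $K(\mu)\le L+3$, where $L=\int_0^n du/\Delta(u)$.

*Proof. Step 1: unbiased rounding.* Let $R:[0,L]\to[0,n]$ be the inverse of $u\mapsto\int_0^u1/\Delta$, extended by $0$ on the left and by $n$ on the right. The map $y\mapsto\int_y^{y+1}R$ is an increasing bijection from $[-1,L]$ to $[0,n]$. Denote its inverse by $y(u)$. For $V$ uniform on $[0,1)$, put
$$Q_0(u)=R\big(\lceil y(u)-V\rceil+V\big).$$
Each realization is nondecreasing, with values in the set $R(\mathbb Z+V)$. This set contains $0$ and $n$ and has at most $L+3$ elements.

The argument of $R$ is uniform on $I=[y(u),y(u)+1]$. Hence $EQ_0(u)=u$, and $R$ takes the value $u$ somewhere on $I$. Since $R'=\Delta\circ R$ on $(0,L)$, the function $\ln(\Delta\circ R)$ is $\kappa$-Lipschitz. Thus $R$ is $e^\kappa\Delta(u)$-Lipschitz on $I$, and
$$\operatorname{Var}Q_0(u)\le e^{2\kappa}\Delta(u)^2/12.$$

*Step 2: adding the bias.* The map $u+g(u)$ is nondecreasing. It takes values in $[0,n]$, because $g(0+)\ge0\ge g(n-)$. Define
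$$Q(u)=\begin{cases}0,&u\le0,\\ Q_0(u+g(u)),&0<u<n,\\ n,&u\ge n.\end{cases}$$
This is a random quantizer with at most $L+3$ levels. On $(0,n)$ its bias is $g$. Since $\Delta(u+g(u))\le(1+\kappa^2)\Delta(u)$, the error $m(u)=E(Q(u)-u)^2$ is at most $\lambda(\kappa)\Delta(u)^2/12$. By (10),
$$b\,m<\frac n{n+1}\,\epsilon\,\underline w.\tag{11}$$

*Step 3: a gain at every noise value.* We claim that for all real $t$,
$$\mathcal G(t):=t^2+(n-1-t)^2-E\big[Q(t)^2+(n-Q(t+1))^2\big]>0.\tag{12}$$
By (9) and $F(n-u)=1-F(u)$,
$$\phi(u):=2u\,\tilde b(u)g(u)=2(n-u)\tilde b(u-1)g(u)=\epsilon(u)F(u)-a(u).$$
For $0<t<n-1$, expand the squares and use the periodicity of $a$ and $\epsilon$:
$$\begin{aligned}\tilde b(t)\mathcal G(t)&=\phi(t+1)-\phi(t)-\tilde b(t)[m(t)+m(t+1)]\\&=\epsilon(t)\int_t^{t+1}w-\frac{n-t}n\,b(t)m(t)-\frac{t+1}n\,b(t+1)m(t+1).\end{aligned}$$
By (11), the two subtracted terms total less than $\epsilon(t)\min_{[t,t+1]}w$. Hence $\mathcal G(t)>0$.

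For $-1<t\le0$, put $x=t+1$. Since $Q(t)=0$,
$$\tilde b(t)\mathcal G(t)=a^*(x)-a(x)+\epsilon(x)F(x)-\frac xn\,b(x)m(x).$$
This is positive by (11) and $F(x)\ge x\underline w(x)$. For $t\le-1$, we have $\mathcal G(t)=t^2+(n-1-t)^2-n^2>0$. The case $t\ge n-1$ follows by applying the last two cases to $n-Q(n-u)$, which also has bias $g$ and satisfies (11). This proves (12).

*Step 4: averaging.* For any noise of variance $n-1$, average (12) over $t=N$. By (8),
$$E(nB-Q(U))^2<E(nB-U)^2=\frac{n^2}4\Big(1-\frac1n\Big).$$
Some realization of $Q$ satisfies the same strict inequality. By Lemma 8, that realization has $r_q>1/n$. ∎

The second lemma constructs noises for which clipping is the only available gain over $U$.

**Lemma 11.** Let $n\ge2$. Let $\omega\ge0$ be bounded and $1$-periodic, with $\int_0^1\omega>0$ and $\omega(n-u)=\omega(u)$. Let $N$ have density proportional to $\omega\tilde b$ on $(-1,n)$, and put $Z=2N-(n-1)$. Then $Z$ is symmetric and
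$$n':=1+EZ^2=n+O(n^22^{-n}).$$
Suppose that $I_1,\dots,I_M\subset(0,n)$ are disjoint intervals, that $\omega b\ge p_i\ge0$ on $I_i$, and that
$$\frac{\big(\sum_ip_i^{1/3}|I_i|\big)^3}{12(k+M)^2}>\int_0^1\omega\epsilon^*.\tag{13}$$
Then every function $q$ with at most $k$ values has $r_q<1/n'$.

*Proof.* The density of $N$ is invariant under $t\mapsto n-1-t$, so $Z$ is symmetric. By (9), the density of $U$ is, up to a common factor, $\omega b$ on $(0,n)$, $\omega(u)\tilde b(u)$ on $(-1,0)$, and the mirror image of the latter on $(n,n+1)$. Also $E[nB\mid U]=\bar U$, where $\bar U$ is $U$ clipped to $[0,n]$. By (8),
$$\frac{n-n'}2=E[(nB-U)W]=E[(\bar U-U)W].$$
We have $\tilde b\le1$ on $(-1,0)$, and $b\ge c2^n/\sqrt n$ on the central interval of length $\sqrt n$. Hence $P(U\ne\bar U)=O(\sqrt n\,2^{-n})$, which gives the estimate for $n'$.

For any function $h$,
$$E(nB-h(U))^2-E(nB-U)^2=E(\bar U-h(U))^2-E(\bar U-U)^2.\tag{14}$$
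Up to the common factor, the last expectation is $\int_0^1\omega\epsilon^*$. Suppose that $h$ has at most $k$ values, of which $k_i$ lie in $I_i$. These values and the endpoints of $I_i$ create at most $k_i+1$ gaps. On a gap of length $l$, the squared distance to the nearer endpoint integrates to $l^3/12$. Therefore, up to the same factor, the first expectation on the right of (14) is at least
$$\sum_i\frac{p_i|I_i|^3}{12(k_i+1)^2}\ge\frac{\big(\sum_ip_i^{1/3}|I_i|\big)^3}{12(k+M)^2},$$
by Hölder's inequality. Under (13), the difference (14) is positive. Taking $h(U)$ to be the best affine function of $q(W)$ gives $1-r_q>E(S-W/n)^2\ge1-1/n'$. ∎

In both applications below, $n'$ depends continuously on $n$ over the range considered. By the intermediate value theorem, each large target value of $n'$ is attained at some $n$ within $O(n^22^{-n})$ of it. This changes the resulting bounds by a factor $1+o(1)$, so we no longer distinguish $n$ from $n'$.

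### A.5 Proof of Theorem 6

If $n$ is an integer, Lemma 9(a) gives $K(\mu)=\infty$. Suppose from now on that it is not.

**Upper bound.** Apply Lemma 10 with $\kappa=1$ and
$$a(u)=\frac\delta n\sin^2\pi u,\qquad w=\frac1n,\qquad \Delta^2=\frac{\epsilon}{4(n+1)b},$$
where $\delta>0$ is a small absolute constant. We have $a\le a^*$, since $\sin\pi x\le2\pi x(1-x)$ on $[0,1]$. Moreover,
$$\sqrt{\epsilon(u)}\ge\sqrt{\delta/n}\,\big(\|u\|+\|n-u\|\big)\ge\sqrt{\delta/n}\,\max\{\|u\|,\|n\|\}>0.$$
Here $G(u)=a(u)/(2ub(u))$. Thus $G(0+)=0$ and $|g|\le\pi\sqrt{\delta\epsilon/n}/(2b)\le\Delta$.

The function $\sin^2(\pi u)/u$ and its derivative are bounded. The function $\sqrt\epsilon$ has supremum and Lipschitz constant $O(\sqrt{\delta/n})$. Hence $g$ and $\Delta$ have Lipschitz constants $O(\sqrt\delta\,\ln(2n)/n)$, which are at most $1$ for small $\delta$. Finally, $\lambda(1)<48$, so (10) holds. It follows that
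$$K(\mu)\le3+Cn^22^{n/2}\int_0^1\frac{dx}{\max\{\|x\|,\|n\|\}}.$$
The integral is $O(\ln(1/\|n\|))$. This proves finiteness and the upper bounds in (3) and (4).

**Lower bound in (3).** Apply Lemma 11 with $\omega=1$, which gives a log-concave noise. Take the single central interval of length $\sqrt n$. The right side of (13) is at most $2$, and the left side is at least $cn2^n/(k+1)^2$. This proves the bound for large $n$. For bounded $n$, it follows from $K\ge1$.

**Lower bound in (4).** Let $\delta=|n-j|^{1/2}$ be small, and let $\theta=\min\{\delta/\sqrt V,1/2\}$ with $V$ uniform on $(0,1)$. Then
$$v:=E\theta^2=\delta^2\Big(1+\ln\frac1{4\delta^2}\Big),\qquad E[\theta\,\mathbf 1_A]\le2\delta\sqrt{P(A)}\quad\text{for every event }A.\tag{15}$$
Given $\theta$, draw independent signs $S_1,\dots,S_{j-1}$ with mean $\theta$. The noise $Z'=\sum_i(S_i-\theta)$ has mean zero and variance $(j-1)(1-v)$. Put $T=S+\sum_iS_i$. Since $E[S_iS_l]=v\ge0$ for $i\ne l$,
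$$E(S-T/j)^2\ge1-1/j.$$

Any $k$-valued function of $S+Z'=T-(j-1)\theta$ can be written as $T/j+\psi_T(\theta)$, where each $\psi_t$ has at most $k$ values. Its squared error in estimating $S$ is
$$E(S-T/j)^2+\sum_tE\big[P_t(\theta)\psi_t(\theta)^2-2\pi_t(\theta)\psi_t(\theta)\big].$$
Here $t$ runs over the $j+1$ values of $T$, and
$$P_t(\theta)=P(T=t\mid\theta)\ge4^{-j},\qquad \pi_t(\theta)=E[(S-t/j)\mathbf 1\{T=t\}\mid\theta].$$
Each $\pi_t$ is a polynomial vanishing at zero, so $|\pi_t(\theta)|\le C_j\theta$. Constants $C_j$ depend only on $j$ and may change from line to line.

On an event $A$ of positive probability where $\psi_t(\theta)$ is constant, minimize over that constant. By (15), the contribution of $A$ is at least
$$-\frac{(E[\pi_t(\theta)\mathbf 1_A])^2}{E[P_t(\theta)\mathbf 1_A]}\ge-C_j\delta^2.$$
Summing over at most $(j+1)k$ such events gives $r_q\le1/j+C_jk\delta^2$ under $Z'$.

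Now mix $Z'$ with $Z_{j+1}$, giving the latter the weight
$$\eta=\frac{n-j+(j-1)v}{1+(j-1)v}=(1+o(1))(j-1)v.$$
The mixture has variance $n-1$. By Lemmas 8 and 9(a),
$$r_q\le\frac1j-\frac\eta{j(j+1)}+C_jk\delta^2.$$
Since $1/n\ge1/j-\delta^2$, we obtain $r_q<1/n$ whenever $\delta$ is small and $k\le c_j\ln(1/\delta^2)$, for a suitable $c_j>0$. ∎

### A.6 Proof of Theorem 7

All estimates are uniform for $\nu$ in the given compact set. Put $a(x)=a^*(x)\min\{1,4x/\nu\}$ on $(0,1]$, extended periodically, and define $\epsilon$ as in Lemma 10. Then $\epsilon=\epsilon^*$ on $[\nu/4,3\nu/4]$.

**Two estimates.** Uniformly on $(0,1]$,
$$a(x)=(1+o(1))\,n^{x-1}A(x),\qquad A(x)=\frac{(1-x)^2\min\{1,4x/\nu\}}{\Gamma(x)}.$$
For $x\in[0,\nu]$, substitute $x=\nu/2+z/\ln n$ to obtain
$$\epsilon(x)=(1+o(1))\,n^{\nu/2-1}\big[A(x)e^z+A(\nu-x)e^{-z}\big].$$
The bracket is at least $ce^{|z|}$, since $A$ is bounded below on $[\nu/2,\nu]$. For $x\in[\nu,1]$, one of $x$ and $1+\nu-x$ lies in $[\nu,(1+\nu)/2]$. There $\epsilon(x)\ge cn^{\nu-1}$, so this range contributes only $O(n^{1/2-\nu/2})$ to $\int\epsilon^{-1/2}$. Using dominated convergence and $\int_{\mathbb R}(e^z+e^{-z})^{-1/2}dz=\Gamma(1/4)^2/(2\sqrt\pi)$, we get
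$$\int_0^1\epsilon^{-1/2}\sim\int_{\nu/4}^{3\nu/4}\epsilon^{-1/2}\sim J:=\frac{\Gamma(1/4)^2\sqrt{\Gamma(\nu/2)}}{\sqrt\pi\,(2-\nu)}\cdot\frac{n^{1/2-\nu/4}}{\ln n}.\tag{16}$$
Thus (5) states that $K(\mu)\sim\Lambda$, where
$$\Lambda=\Big(\frac{\sqrt3\,\pi}8\,n2^n\Big)^{1/2}J.$$

Next, let $\varphi$ and $\gamma$ be the normal densities with mean $n/2$ and variances $n/4$ and $3n/4$. By Stirling's formula and unimodality,
$$b(u)\sim2^n\varphi(u)\ \text{ uniformly for }|u-n/2|\le n^{0.6},\qquad b(u)\le2^ne^{-n^{0.2}}\ \text{ otherwise}.\tag{17}$$

**Lower bound.** Apply Lemma 11 with $\omega=\epsilon^{-3/2}$ on $[\nu/4,3\nu/4]+\mathbb Z$ and $\omega=0$ elsewhere. By (16), $\int_0^1\omega\epsilon^*\sim J$ and $\int_0^1\omega^{1/3}\sim J$.

Divide the support of $\omega$ in $(0,n)$ into $M=O(n^2)$ intervals of length at most $1/n$, and let $p_i$ be the infimum of $\omega b$ on $I_i$. On these intervals, the logarithmic derivative of $\omega b$ is $O(\ln n)$. By periodicity and (17),
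$$\sum_ip_i^{1/3}|I_i|\sim\int_0^n(\omega b)^{1/3}\sim J\,2^{n/3}\int_{\mathbb R}\varphi^{1/3}.$$
Since $(\int\varphi^{1/3})^3=\frac{3\sqrt3}2\pi n$, condition (13) holds for $k+M\le(1-o(1))\Lambda$. As $M=o(\Lambda)$, we conclude that $K(\mu)\ge(1-o(1))\Lambda$.

**Upper bound.** Fix $\eta\in(0,1)$. In Lemma 10, take the function $a$ above and
$$w(u)\propto\gamma(u)+(u+\sqrt n)^{-3/2}+(n-u+\sqrt n)^{-3/2},\qquad \Delta^2=12(1-\eta)\frac{\epsilon w}b.$$
We verify the hypotheses with $\kappa=O(n^{-1/8})$.

*The density.* The normalizing constant is $1+o(1)$. Hence $w\ge(1-o(1))\gamma$ and $w=O(n^{-1/2})$. We also have $|w'/w|=O(n^{-1/3})$. Indeed, the two added terms have logarithmic derivatives $O(n^{-1/2})$, and $|\gamma'|=O(n^{-1/3})\gamma$ when $|u-n/2|\le n^{2/3}$. Outside that range, $|\gamma'|$ is smaller than any power of $1/n$, while $w\ge cn^{-3/2}$. In particular, $\underline w\sim w$ uniformly.

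Within distance one of the endpoints, $w\ge cn^{-3/4}$, and elsewhere $b\ge n$. Also, $u^2(u+\sqrt n)^{-3/2}$ is increasing. Therefore
$$bw\ge cn^{-3/4}\ \text{ on }[0,n],\qquad u^2bw\ge cn^{1/4}\ \text{ on }[1,n/2].\tag{18}$$

*The step size.* On $[0,1]$,
$$\sqrt{a(x)}=(1-x)\sqrt{b(x)/n}\,\min\{\sqrt x,\,2x/\sqrt\nu\}.$$
This function is at most $1$, vanishes at both endpoints, and is $O(\ln n)$-Lipschitz. So $\sqrt\epsilon$ is bounded and $O(\ln n)$-Lipschitz. It is positive because $n$ is not an integer. The factor $\sqrt{w/b}$ is $O(n^{-1/4})$, with logarithmic derivative $O(\ln n)$. Thus $\Delta$ is $O(n^{-1/4}\ln n)$-Lipschitz.

*The bias.* Write $G=aH/(2ub)$, where
$$H(u)=\frac{nF(n-u)}{n-u}=n\int_0^1w\big(z(n-u)\big)\,dz.$$
Then $H\le2$ on $(0,n/2]$, $H=O(\sqrt n)$ everywhere, and $|H'/H|=o(1)$.

On $(0,1]$, we have $G=(1-u)^2\min\{1,4u/\nu\}H/(2n)$. So $G(0+)=0$, and $G$ is $O(1/n)$-Lipschitz there. On $[1,n)$, the factor $H/(2ub)$ is $O(n^{-1/2})$, with logarithmic derivative $O(\ln n)$. Hence $g$ is $O(n^{-1/2}\ln n)$-Lipschitz.

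Finally,
$$\frac{G^2b}{\epsilon w}\le\frac{aH^2}{4u^2bw}=O(n^{-1/4}).$$
On $(0,1]$, this follows from $a/(u^2b)\le4/(\nu n)$ and $w\ge cn^{-3/4}$. On $[1,n/2]$ and $[n/2,n)$, it follows from (18) and the bounds on $H$. Since $\Delta$ is symmetric, $|g|=O(n^{-1/8})\Delta$.

As $\lambda(\kappa)\to1$ and $\underline w\sim w$, condition (10) holds for large $n$. By Lemma 10, periodicity, (16) and (17),
$$K(\mu)\le3+\int_0^n\sqrt{\frac b{12(1-\eta)\epsilon w}}\le(1+o(1))\frac{2^{n/2}J}{\sqrt{12(1-\eta)}}\int_{\mathbb R}\sqrt{\varphi/\gamma}.$$
The last integral equals $3^{1/4}\sqrt{3\pi n/2}$. Hence $K(\mu)\le(1+o(1))\Lambda/\sqrt{1-\eta}$, and letting $\eta\to0$ completes the proof. ∎
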